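# An Exact Conditional Efficiency Bound for Treatment Effects over a Neural Network Class with Polynomially Many Gaussian Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract:** Neural networks promise adjustment for many confounders without sparsity, but efficiency results over Barron's class restrict the number $p$ of confounders to grow logarithmically in the sample size $n$. We find what replaces the semiparametric efficiency bound when $p$ is a power of $n$. The confounders are standard Gaussian, $p=n^{\kappa+o(1)}$ with $1/(k+1)<\kappa<1/k$ for an integer $k\ge2$, and the propensity scores satisfy overlap and have bounded Barron norm. For normal outcomes with regression functions in a Barron ball of radius $B_n\gg n^{-1/2}$, we obtain the asymptotic minimax mean squared error for the sample-conditional average treatment effect, including its constant. The risk is conditional on treatments and confounders, and the minimum is over all estimators. It equals the classical variance plus an unavoidable squared bias of order $B_n^2p/n$. The constant in the bias is the ground state energy of a spherical spin glass, given by a Parisi formula, and is a step function of $\kappa$. One set of outcome-free weights attains the bound for all such radii. Under regularity conditions, the same weights estimate quantile and other general treatment effects with the efficient influence function and the same bias constant.

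**MSC2020 subject classifications:** Primary 62G20; secondary 62C20, 62D20, 82B44.

**Keywords and phrases:** Treatment effects, Artificial neural networks, Balancing weights, Minimax efficiency, Parisi formula.

## 1. Introduction

Causal conclusions from observational data require adjustment for all confounders, and modern data sets contain many candidates. When their number is fixed and the nuisance functions are smooth, the best attainable precision is the semiparametric efficiency bound (Hahn, 1998; Hirano, Imbens, and Ridder, 2003). Artificial neural networks (ANNs) can attain it (Farrell, Liang, and Misra, 2021).

The main attraction of ANNs is that they approximate the class of Barron (1993) at a dimension-free rate; see also Chen and White (1999). Chen, Liu, Ma, and Zhang (2020) used this property to ask how many confounders can be handled without sparsity. They treat average, quantile and other effects with a single set of weights. Their efficiency theorem, for compactly supported covariates, requires $p\le C\log n/\log\log n$. Applications lie well outside this range, as do their simulations with $p=20$ and $n=2000$. This leaves open the best attainable precision when $p$ is a power of $n$.

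We answer this question for standard Gaussian confounders, in the conditional minimax framework of Armstrong and Kolesár (2021). Let $p=n^{\kappa+o(1)}$ with $1/(k+1)<\kappa<1/k$ and $k\ge2$. Suppose that the propensity score $\pi$ satisfies overlap and has bounded Barron norm, that the outcome regression has Barron norm at most $B_n\gg n^{-1/2}$, and that the errors are $N(0,\sigma^2)$. We prove that the minimax risk for the sample-conditional mean of a potential outcome is asymptotic to

$$
\frac{\sigma^2}{n}\,\mathbb E\Big[\frac1{\pi(X)}\Big]+\Lambda_k^2B_n^2\,\frac pn\,\mathbb E\Big[\frac{1-\pi(X)}{\pi(X)}\Big].\tag{1}
$$

The first term is classical. In the second, $\Lambda_k$ is the ground state energy of a spherical spin glass from which all interactions of degree at most $k$ have been removed.

In this setting the classical bound is therefore attainable exactly when $B_n\sqrt p\to0$, and the root-$n$ rate exactly when $B_n\sqrt p=O(1)$. The optimal weights do not depend on $B_n$, on $\sigma$ or on the outcomes. The second term would remain even with noiseless outcomes, because it comes from a network that vanishes at every treated unit.

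Several lines of work are close to ours. Donoho (1994) and Armstrong and Kolesár (2021) characterize the best linear estimator by a convex program and show that its risk is within a factor $1.25$ of the minimax risk. Kallus (2020) and Hirshberg and Wager (2021) study related balancing weights and bound their bias by the complexity of the class. Bradic, Chernozhukov, Newey, and Zhu (2019), Gu, Yin, Cai, and Fan (2026) and Gu (2026) obtain optimal rates under approximate sparsity or for black-box learners. These results do not evaluate the constant when the bias is not negligible. The exact high-dimensional asymptotics of Jiang, Mukherjee, Sen, and Sur (2022) and Celentano and Wainwright (2023) concern particular estimators with linear outcome models.

Step functions of $\log n/\log p$ also occur in kernel regression (Ghorbani, Mei, Misiakiewicz, and Montanari, 2021). Bubeck, Eldan, Lee, and Mikulincer (2020) found, up to logarithms, the total weight that a network needs to fit arbitrary labels. An analogy between networks and spherical spin glasses appears in Choromanska et al. (2015). Bhattacharya and Sen (2025) use the Parisi formula for causal effects under interference, where the spin glass is part of the outcome model. Here the units are independent, and the spin glass arises from maximizing over one hidden unit.

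The main difficulty is the lower bound. We build the required network by averaging hidden units under a Gibbs measure and over partial resamples of the data. Its analysis uses the cavity method and a quantitative form of disorder chaos, Lemma A.3. For earlier chaos results see Chatterjee (2014), Chen and Sen (2017) and Eldan (2020). The log-convexity step in our lemma follows Chatterjee and Eldan.

Section 2 gives the model, Section 3 defines the function class and $\Lambda_k$, and Section 4 defines the estimator. Section 5 states the main results, Section 6 treats confidence intervals, and Section 7 concludes. Proofs are in the Appendices.

## 2. Basic framework and notation

We observe i.i.d. copies $(D_i,X_i,Y_i)$, $i\le n$, of a treatment $D\in\{0,\dots,J\}$, confounders $X\in\mathbb R^p$ and an outcome $Y=Y^*(D)$. The number $J\ge1$ is fixed, while the distribution may depend on $n$. Put

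$$
D_{di}=I(D_i=d),\qquad \pi_d(x)=P(D=d\mid X=x),\qquad v_d=\mathbb E[1/\pi_d(X)]-1 .
$$

The *design* is $\mathcal D_n=(D_i,X_i)_{i\le n}$. We write $\mathbb P_n$ for the sample average, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the Gaussian $L^2$ norm, and "whp" for "with probability tending to one".

For a convex loss $L$ with right derivative $L'$, the general treatment effect parameters (Ai, Linton, Motegi, and Zhang, 2021) are

$$
\beta_d^*=\arg\min_\beta\mathbb E[L(Y^*(d)-\beta)].
$$

Means, quantiles and expectiles are special cases.

**Assumption 1.** $Y^*(d)\perp D\mid X$ for every $d$.

**Assumption 2.** $X\sim N(0,I_p)$, and $\log p/\log n\to\kappa\in(1/(k+1),1/k)$ for an integer $k\ge2$.

## 3. Artificial neural networks and spherical spin glasses

We use the class of Chen, Liu, Ma, and Zhang (2020). For a real function $f$, let

$$
\|f\|_{\mathcal B}=\inf\Big\{\int\max(|a|,1)\,d|\sigma_f|(a):\ f(x)=\int e^{ia\cdot x}d\sigma_f(a)\Big\},
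$$

where $\sigma_f$ ranges over complex measures. Let $\mathcal F_p(B)=\{f:\|f\|_{\mathcal B}\le B\}$. Such functions are mixtures of the *neurons*

$$
f_{a,\varphi}(x)=\frac{\cos(a\cdot x+\varphi)}{\max(|a|,1)},
$$

so they are one-hidden-layer networks of unrestricted width. The definition gives $\sup|f|\le\|f\|_{\mathcal B}$ and $\|ff'\|_{\mathcal B}\le2\|f\|_{\mathcal B}\|f'\|_{\mathcal B}$. Let $\mathcal P_k$ denote the polynomials of degree at most $k$.

Let $\xi(r)=\sum_{j\ge2}\xi_jr^j$ be nonzero, with $\xi_j\ge0$ and $\sum_j2^j\xi_j<\infty$. The spherical spin glass $\mathbb H_\xi$ is the centered Gaussian process on the unit sphere of $\mathbb R^p$ with covariance $\xi(\theta\cdot\theta')$. Let $\mu_0$ be the uniform distribution on this sphere. The next result is due to Talagrand (2006) and Chen (2013) at positive temperature, and to Chen and Sen (2017) and Jagannath and Tobasco (2017) at zero temperature.

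**Proposition 1.** *The limits*

$$
\mathrm{GS}(\xi)=\lim_{p\to\infty}\frac{\mathbb E\max_\theta\mathbb H_\xi(\theta)}{\sqrt p},\qquad
\mathrm F_\xi(\gamma)=\lim_{p\to\infty}\frac1p\,\mathbb E\log\int e^{\gamma\sqrt p\,\mathbb H_\xi}d\mu_0
$$

*exist, and $\mathrm F_\xi(\gamma)/\gamma\to\mathrm{GS}(\xi)$ as $\gamma\to\infty$. Moreover,*

$$
\mathrm{GS}(\xi)=\frac12\inf_\phi\int_0^1\Big\{\xi''(r)\phi(r)+\frac1{\phi(r)}\Big\}dr,
$$

*where $\phi$ ranges over positive, nonincreasing, concave functions on $[0,1]$.*

Expand $\cos(\omega z+\varphi)=\sum_jc_j(\omega,\varphi)\mathsf h_j(z)$ in orthonormal Hermite polynomials. Then $c_j^2$ equals $e^{-\omega^2}\omega^{2j}/j!$ times $\cos^2\varphi$ for even $j$, and times $\sin^2\varphi$ for odd $j$. Define

$$
\xi_{\omega,\varphi}(r)=\sum_{j>k}c_j(\omega,\varphi)^2r^j,\qquad
\Lambda_k=\sup_{\omega>0,\ \varphi}\frac{\mathrm{GS}(\xi_{\omega,\varphi})}{\max(\omega,1)}.\tag{2}
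$$

The variational formula gives $\int_0^1\sqrt{\xi''}\le\mathrm{GS}(\xi)\le\sqrt{\xi'(1)}$. Dudley's inequality gives $\mathrm{GS}(\xi_{\omega,\varphi})\le C\sqrt{\log(2+\omega)}$. Hence $0<\Lambda_k<\infty$, and $\Lambda_k\to0$ as $k\to\infty$.

## 4. Balancing weight estimation

The imbalance of weights $w\in\mathbb R^n$ in arm $d$ is

$$
\mathcal I_d(w)=\sup_{f\in\mathcal F_p(1)}\Big|\frac1n\sum_{i=1}^n(D_{di}w_i-1)f(X_i)\Big|.
$$

It suffices to take the supremum over neurons. Call $w$ *feasible* if $w\ge0$ and $\sum_i(D_{di}w_i-1)Q(X_i)=0$ for all $Q\in\mathcal P_k$. Define

$$
\hat w_d=\arg\min_{w\text{ feasible}}\Big\{\frac1n\sum_{i=1}^nD_{di}w_i^2+\frac np\,\mathcal I_d(w)^2\Big\},\tag{3}
$$

with $\hat w_d\equiv1$ if no feasible $w$ exists. This convex program uses only the design. The estimator of $\beta_d^*$ is

$$
\hat\beta_d=\arg\min_\beta\sum_{i=1}^nD_{di}\hat w_{di}L(Y_i-\beta).\tag{4}
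$$

For squared loss and feasible weights, $\hat\beta_d=\mathbb P_n[D_d\hat w_dY]$.

## 5. Large sample properties

**Assumption 3.** There are constants $\eta>0$ and $B_0$ such that $\eta\le\pi_d\le1-\eta$ and $\|\pi_d\|_{\mathcal B}\le B_0$ for every $d$.

The results rest on two lemmas, proved in Appendices A and B. The first produces a network that the outcomes in arm $d$ cannot detect.

**Lemma 2.** *Under Assumptions 2–3, for each $\varepsilon\in(0,\Lambda_k)$, whp there is $f_d^\circ\in\mathcal F_p(1)$ such that*

$$
f_d^\circ(X_i)=(\Lambda_k-\varepsilon)\sqrt{\frac p{nv_d}}\;\frac{1-D_{di}}{\pi_d(X_i)}\qquad\text{for all }i\le n .
$$

**Lemma 3.** *Under Assumptions 2–3, for each $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon-o(1)$ there is a feasible $w$ with*

$$
\max_i|w_i\pi_d(X_i)-1|\le\varepsilon,\qquad \mathcal I_d(w)\le(\Lambda_k+\varepsilon)\sqrt{v_dp/n}.
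$$

Together they show that the weights (3) minimize bias and variance simultaneously.

**Theorem 4.** *Under Assumptions 2–3, $\hat w_d$ is feasible whp, and:*

1. *both $\inf_{w\in\mathbb R^n}\mathcal I_d(w)$ and $\mathcal I_d(\hat w_d)$ equal $\{\Lambda_k+o_P(1)\}\sqrt{v_dp/n}$;*
2. *$\mathbb P_n[D_d(\hat w_d-1/\pi_d)^2]=o_P(1)$.*

We now state the efficiency bound. Suppose that, given $\mathcal D_n$, the outcomes are independent with

$$
Y_i\sim N\big(g_{D_i}(X_i),\sigma_{D_i}^2\big),\tag{5}
$$

where the $\sigma_d>0$ are fixed. For a fixed nonzero $\lambda\in\mathbb R^{J+1}$, the target is $\Theta_n=\sum_d\lambda_d\mathbb P_ng_d$. When $J=1$ and $\lambda=(-1,1)$, this is the sample-conditional average treatment effect. Put

$$
s_n^2=\frac1n\sum_d\lambda_d^2\sigma_d^2(1+v_d),\qquad b_n=\Lambda_kB_n\sqrt{\frac pn}\sum_d|\lambda_d|\sqrt{v_d}.
$$

**Theorem 5.** *Let Assumptions 2–3 and (5) hold, let $\sqrt nB_n\to\infty$, and let $\mathcal F_p(B_n)\subseteq\mathcal M_n\subseteq\mathcal P_k+\mathcal F_p(B_n)$. Then*

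$$
\inf_T\ \sup_{g_0,\dots,g_J\in\mathcal M_n}\mathbb E\big[(T-\Theta_n)^2\mid\mathcal D_n\big]=\{1+o_P(1)\}(s_n^2+b_n^2),
$$

*where the infimum is over all estimators. The maximum risk of $\hat\Theta_n=\sum_d\lambda_d\mathbb P_n[D_d\hat w_dY]$ has the same expansion.*

Thus an unrestricted polynomial part of degree $k$ costs nothing. For a general loss, let $\mathcal E_d(x;\beta)=\mathbb E[L'(Y^*(d)-\beta)\mid X=x]$.

**Assumption 4.** For $\beta$ within a fixed distance of $\beta_d^*$:

(i) $\mathcal E_d(\cdot\,;\beta)\in\mathcal P_k+\mathcal F_p(B_n)$, where $B_n\sqrt{p/n}\to0$.

(ii) $\mathrm{Var}\{L'(Y^*(d)-\beta)\mid X\}$ and $\mathbb E[L'(Y^*(d)-\beta)^2]$ are bounded by a constant.

(iii) There is $H_d$, bounded away from zero and infinity, such that for every sequence $\delta_n\to0$,

$$
\mathbb E L'(Y^*(d)-\beta_d^*-\delta_n)=-H_d\delta_n+o(\delta_n),
$$

$$
\mathbb E\{L'(Y^*(d)-\beta_d^*-\delta_n)-L'(Y^*(d)-\beta_d^*)\}^2\to0 .
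$$

The efficient influence function of $\beta_d^*$ is $S_d/H_d$, where

$$
S_d=\frac{D_d}{\pi_d(X)}\{L'(Y-\beta_d^*)-\mathcal E_d(X;\beta_d^*)\}+\mathcal E_d(X;\beta_d^*).
$$

**Theorem 6.** *Under Assumptions 1–4,*

$$
\big|H_d(\hat\beta_d-\beta_d^*)-\mathbb P_nS_d\big|\le\{\Lambda_k+o_P(1)\}B_n\sqrt{v_dp/n}+o_P(n^{-1/2}).
$$

Theorems 4–6 are proved in Appendix C.

**Remark:**

1. The bias constant in Theorem 6 is unavoidable for the sample version of $\beta_d^*$, in the conditional sense of Theorem 5. Let a fixed outcome law $F_0$ satisfy Assumption 4(ii)–(iii), with minimizer $\beta_0$ and slope $H$. Let $\varsigma$ be bounded, with $\int\varsigma\,dF_0=0$ and $\int L'(y-\beta_0)\varsigma\,dF_0=1$. Suppose that $B_n\sup|\varsigma|\le1$, and give $Y^*(d)$ one of the two conditional laws
$$\{1\pm(1-\varepsilon)B_nf_d^\circ(x)\varsigma(y)\}F_0(dy).$$
Both satisfy Assumption 4(i), since $\int L'(y-\beta)\varsigma\,dF_0\to1$ as $\beta\to\beta_0$. They give the observed outcomes the same conditional distribution. Yet the minimizers of $\sum_i\mathbb E[L(Y_i^*(d)-\beta)\mid X_i]$ are $\beta_0\pm\{1-\varepsilon+o_P(1)\}B_n\mathbb P_nf_d^\circ/H$, and $\mathbb P_nf_d^\circ=\{\Lambda_k-\varepsilon+o_P(1)\}\sqrt{v_dp/n}$.

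2. The true weights $1/\pi_d$ have imbalance at least $c\sqrt{p/n}$ whp, with $c>0$ depending only on $\eta$. To see this, apply Step 5 of Appendix B and Sudakov's inequality to the functions $\sin(\theta\cdot x)$, over a maximal $1/2$-separated set of directions. Since $\Lambda_k\to0$, the estimated weights improve on the true ones by an arbitrarily large factor when $\kappa$ is small. This is a counterpart, for bias, of the variance reduction in Hirano, Imbens, and Ridder (2003).

## 6. Confidence intervals

In the setting of Theorem 5, suppose that $B_n$ and the $\sigma_d$ are known. Put

$$
\hat b=B_n\sum_d|\lambda_d|\mathcal I_d(\hat w_d),\qquad \hat s^2=\frac1n\sum_d\lambda_d^2\sigma_d^2\,\mathbb P_n[D_d\hat w_d^2].
$$

Let $\mathrm{cv}_\alpha(x)$ be the $1-\alpha$ quantile of $|N(x,1)|$. When the weights are feasible, $\hat\Theta_n$ is conditionally normal with variance $\hat s^2$ and bias at most $\hat b$. As in Armstrong and Kolesár (2021), the interval

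$$
\hat\Theta_n\pm\hat s\,\mathrm{cv}_\alpha(\hat b/\hat s)
$$

then has conditional coverage at least $1-\alpha$. By Theorem 4, its length is $\{2+o_P(1)\}s_n\mathrm{cv}_\alpha(b_n/s_n)$.

If $B_n\sqrt p\to\infty$, for instance if the radius is fixed, this length is $\{2+o_P(1)\}b_n$. For $\alpha<1/2$ no valid interval is uniformly shorter. Indeed, the two choices $g_d=\pm\mathrm{sign}(\lambda_d)B_nf_d^\circ$ give the same data distribution as $g_d=0$. An interval with conditional coverage $1-\alpha$ must contain both corresponding targets with probability at least $1-2\alpha$, even when the true regressions vanish.

## 7. Conclusions

With polynomially many Gaussian confounders, the conditional minimax risk over Barron's class is the classical variance plus a squared bias given by a Parisi formula. One set of weights attains it and also serves for general losses.

The proofs use Gaussian covariates, and do not cover $\kappa\ge1/2$ or the jump points $\kappa=1/k$. The least favorable regression depends on the design, as it may in any conditional minimax problem, so the unconditional minimax constant could be smaller. Finally, evaluating $\mathcal I_d$ requires a nonconvex search over one neuron, and we make no claim about its running time.

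## Appendix A. Proof of Lemma 2

In the appendices we fix $d$ and drop it from the notation where possible. Put $u_i=D_{di}/\pi(X_i)-1$, so that $\mathbb E[u_i\mid X_i]=0$ and $\mathbb Eu_i^2=v$. Let $\ell=\log n$ and $m=k+1\ge3$.

We write $A\lesssim A'$, or $A=\tilde O(A')$, if $|A|\le C\ell^CA'$. Constants $c,C>0$ may change from line to line, and $n$ is large. Assumption 2 gives

$$
p^k\le n^{1-c},\qquad p^m\ge n^{1+c}.\tag{A.1}
$$

Standard concentration and chaining inequalities are used as in Boucheron, Lugosi, and Massart (2013) and Vershynin (2018).

### A.1. Two interpolation lemmas

These lemmas lose logarithmic factors. They will be applied only to polynomially small errors.

**Lemma A.1.** *Whp, every $y\in\mathbb R^n$ equals $(f(X_i))_{i\le n}$ for some $f$ with $\|f\|_{\mathcal B}\lesssim|y|_\infty+|y|/\sqrt p$.*

*Proof.* Let $q=\lfloor cp/\ell\rfloor$ with $c$ small. By Gaussian singular value bounds and a union bound, whp $|\sum_is_iX_i|^2\ge p|s|^2/2$ for every $s$ with at most $2q$ nonzero entries. Let $a\sim N(0,100\ell I_p/p)$. For such $s$,

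$$
0\le\mathbb E_a\exp\Big(ia\cdot\sum_js_jX_j\Big)\le n^{-25|s|^2}.
$$

Fix $z\in\mathbb R^n$. On the $n$-dimensional torus with its uniform law, let $S(\vartheta)=\sum_iz_i\cos\vartheta_i$ and $e_0=\mathbb ES^{2q}\ge(|z|^2/2)^q$. The Fourier coefficients of $S^{2q}$ are bounded in modulus by $e_0$ and supported on $|s|_1\le2q$. Since $\sum_{s\in\mathbb Z^n\setminus0}n^{-25|s|^2}\le1/2$,

$$
\mathbb E_a\Big\{\sum_iz_i\cos(a\cdot X_i)\Big\}^{2q}\ge e_0/2 .
$$

The event $|a|>20\sqrt\ell$ contributes at most $e^{-p/2}n^q|z|^{2q}\le e_0/4$. Hence

$$
\sup_{|a|\le20\sqrt\ell}\Big|\sum_iz_i\cos(a\cdot X_i)\Big|\ge\tfrac12\|S\|_{L^{2q}}.
$$

Suppose that $|y|_\infty\le1/2$ and $|y|^2\le q$. The Riesz product $\mathcal R=\prod_i(1+2y_i\cos\vartheta_i)$ is nonnegative, has mean one, and has $\|\mathcal R\|_{L^2}\le e^q$. Hölder's inequality gives

$$
z\cdot y=\mathbb E[S\mathcal R]\le\|S\|_{L^{2q}}\|\mathcal R\|_{L^2}^{1/q}\le e\|S\|_{L^{2q}}.
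$$

As $z$ is arbitrary, separation puts $y/(2e)$ in the convex hull of the vectors $\pm(\cos(a\cdot X_i))_i$ with $|a|\le20\sqrt\ell$. Rescaling proves the lemma. ∎

For $Q=\sum_{j=1}^kQ_j$, where $Q_j$ is the Hermite component of degree $j$, put $\mathcal N(Q)=\sum_jp^{(j-1)/2}\|Q_j\|_2$.

**Lemma A.2.** *Whp, for every such $Q$ there is $f_Q$ with*

$$
\|f_Q\|_{\mathcal B}\lesssim\mathcal N(Q),\qquad\sum_i(f_Q-Q)^2(X_i)\lesssim p\,\mathcal N(Q)^2 .
$$

*Proof.* Expand $Q_j$ in products $\mathsf h_\alpha(x)=\prod_l\mathsf h_{\alpha_l}(x_l)$. If $\alpha$ has an entry equal to one, write $\mathsf h_\alpha=\mathsf h_{\alpha'}(x)x_l$ using the first such entry, and group the terms with the same $\alpha'$. There are $O(p^{j/2})$ other multi-indices, and none if $j=1$.

Thus $Q_j$ is a linear combination of $O(p^{j-1})$ terms of the form $\mathsf h_{\alpha'}(x)(e\cdot x)$, with $|e|=1$, or $\mathsf h_\alpha(x)$. The squared coefficients sum to $\|Q_j\|_2^2$, so the absolute coefficients sum to $O(p^{(j-1)/2}\|Q_j\|_2)$.

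Fix a smooth, compactly supported $\varpi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$. In each term, replace every nonconstant univariate factor $P(z)$ by $P(z)\varpi(z/\ell)$. This function has $H^2(\mathbb R)$ norm $\tilde O(1)$, hence Barron norm $\tilde O(1)$. Each term has at most $k$ factors, so the resulting $f_Q$ satisfies the first bound.

Whp all coordinates of all $X_i$ are at most $\ell$ in modulus. Then only the factors $e\cdot x$ change on the sample. Also whp, every set of at most $p$ rows of the covariate matrix has squared operator norm at most $Cp\ell$. For every unit vector $e$, fewer than $p$ indices can then have $|e\cdot X_i|>\ell$, and

$$
\sum_i(e\cdot X_i)^2I(|e\cdot X_i|>\ell)\le Cp\ell .
$$

The triangle inequality gives the second bound. ∎

### A.2. A Gibbs measure and its sensitivity to resampling

Choose $(\omega,\varphi)$ within $\varepsilon$ of the supremum in (2). Write

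$$
\xi=\xi_{\omega,\varphi},\qquad\psi(z)=\cos(\omega z+\varphi),\qquad\zeta=\sum_{j>k}c_j\mathsf h_j .
$$

Let $\chi$ be $\zeta(z)\varpi(z/\ell)$ minus its Gaussian mean. Then $\chi$ and $\chi'$ are $\tilde O(1)$, and $\|\chi-\zeta\|_2=O(n^{-10})$. For $Z\sim N(0,I_p)$, define $\xi_\chi(\theta\cdot\theta')=\mathbb E\chi(\theta\cdot Z)\chi(\theta'\cdot Z)$. Uniformly on $[-1,1]$,

$$
\xi_\chi(r)=\xi(r)+O(n^{-10}),\qquad|\xi(r)|\le|r|^m.\tag{A.2}
$$

Confounding makes $u_i$ depend on $X_i$. We remove this dependence by a coupling. Round $u_i/\sqrt v$ to a grid of mesh $1/p$ and rescale. This gives a bounded variable $U_i$ with $O(p)$ values, $\mathbb EU_i^2=1$ and $|U_i-u_i/\sqrt v|\le C/p$.

Talagrand's (1996) inequality states that the squared quadratic Wasserstein distance from a law to $N(0,I_p)$ is at most twice its Kullback–Leibler divergence from $N(0,I_p)$. For the law of $X_i$ given $U_i=y$, that divergence is at most $-\log P(U_i=y)$. We may therefore construct i.i.d. triples $(X_i,U_i,Z_i)$ with

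$$
Z_i\sim N(0,I_p),\qquad Z_i\perp U_i,\qquad\mathbb E|X_i-Z_i|^2\le C\ell.\tag{A.3}
$$

Fix $\gamma$ such that $\mathrm F_\xi(\gamma)/\gamma>\mathrm{GS}(\xi)-\varepsilon$, and put $t=\gamma\sqrt{p/n}$. With $O_i=(U_i,Z_i)$ and $O=(O_i)_{i\le n}$, define

$$
\mathcal H_O(\theta)=t\sum_iU_i\chi(\theta\cdot Z_i),\qquad G_O(d\theta)=\mathcal Z_O^{-1}e^{\mathcal H_O(\theta)}\mu_0(d\theta),
$$

where $\mathcal Z_O$ normalizes $G_O$. By rotation invariance, $\mathbb EG_O=\mu_0$.

Let $\langle\cdot\rangle_i$ denote averaging under the *cavity measure*, the Gibbs measure with the $i$th summand removed. Inserting $(u,z)$ in position $i$ multiplies this measure by

$$
W(\theta;u,z)=\frac{e^{tu\chi(\theta\cdot z)}}{\langle e^{tu\chi(\tilde\theta\cdot z)}\rangle_i}
=1+tu\{\chi(\theta\cdot z)-\langle\chi(\tilde\theta\cdot z)\rangle_i\}+\mathrm{Rem},\tag{A.4}
$$

where the averages are over $\tilde\theta$ and $\mathrm{Rem}=\tilde O(t^2)$. Differentiation gives

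$$
\nabla_z\mathrm{Rem}=tu\Big[\{W(\theta)-1\}\chi'(\theta\cdot z)\theta-\big\langle\{W(\theta)W(\tilde\theta)-1\}\chi'(\tilde\theta\cdot z)\tilde\theta\big\rangle_i\Big].
$$

So $\nabla_z\mathrm{Rem}$ combines $\theta$ and an average of $\tilde\theta$, with coefficients $\tilde O(t^2)$. Also $W=1+o(1)$ uniformly.

Say that $O$ and $O'$ are *$\rho$-correlated* if, independently over $i$, $O_i'$ equals $O_i$ with probability $\rho$ and is otherwise an independent copy. Given such a pair, draw $\theta\sim G_O$ and $\theta'\sim G_{O'}$ independently. Put

$$
M_q(\rho)=\mathbb E(\theta\cdot\theta')^q,\qquad A_q(\rho)=\mathbb E|\theta\cdot\theta'|^q .
$$

The next lemma says that resampling any fixed fraction of the data reduces $\theta\cdot\theta'$ to order $p^{-1/2}$, however large $\gamma$ is.

**Lemma A.3.** *Fix $\rho<1$. For each integer $q\ge1$, $\sup_{\rho'\le\rho}A_q(\rho')=O(p^{-q/2})$. Uniformly in $j\ge1$,*

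$$
0\le M_j(\rho)-M_j(0)\lesssim p^{1-\min(j,m)/2}/\sqrt n .
$$

*Proof. Step 1: a differential inequality.* Differentiating in the sharing probability of each position gives

$$
M_q'(\rho)=n\,\mathbb E\Big\langle(\theta\cdot\theta')^q\,\mathrm{Cov}_{U,Z}\{W(\theta;U,Z),W'(\theta';U,Z)\}\Big\rangle_1.
$$

Here $\theta$ and $\theta'$ are drawn from the two cavity measures, and $W'$ is the factor (A.4) for $O'$. Let $\tilde\theta$ and $\tilde\theta'$ be further independent draws from these measures. Call the four inner products between $\{\theta,\tilde\theta\}$ and $\{\theta',\tilde\theta'\}$ the cross overlaps.

Decompose the covariance by conditioning on $U$. There are three contributions.

- The linear terms of (A.4) contribute $t^2$ times a signed sum of four averages of $\xi_\chi$ at cross overlaps.
- The conditional covariances involving a remainder are at most $\tilde O(t^3)$ times the sum of the averaged absolute cross overlaps. This follows from the formula for $\nabla_z\mathrm{Rem}$ and the Gaussian identity
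$$\mathrm{Cov}\{F(Z),F_1(Z)\}=\int_0^1\mathbb E\big[\nabla F(Z)\cdot\nabla F_1(xZ+\sqrt{1-x^2}\,Z')\big]dx,$$
where $Z'$ is an independent copy of $Z$.
- The covariance of the conditional means is $\tilde O(t^4)$, because $\mathbb E_ZW=1+\tilde O(t^2)$.

All four cross overlaps have the same law. Apply Hölder's inequality and (A.2), and compare cavity measures with full measures using $W=1+o(1)$. We obtain

$$
|M_q'|\le C\big(pA_{q+m}+\delta\sqrt p\,A_{q+1}+\delta A_q\big),\tag{A.5}
$$

where $\delta=\tilde O(p/\sqrt n)\le n^{-c}$. Neither $C$ nor $\delta$ depends on $q$ or $\rho$.

*Step 2: small correlation.* Put $N_q=p^{q/2}A_q$. For even $q$, (A.5) implies $N_q'\le C_1(N_{q+2}+N_q)$ with $C_1\ge1$. Hence $\Psi(\rho,y)=\mathbb E\exp\{yp(\theta\cdot\theta')^2\}$ satisfies $\partial_\rho\Psi\le C_1(\partial_y\Psi+\Psi)$ for $y\ge0$. Integrating along the line $y=1/4-C_1\rho$ gives

$$
\Psi(\rho_0,1/8)\le e^{1/8}\Psi(0,1/4)\le2,\qquad\rho_0=1/(8C_1).
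$$

The last inequality holds because $\theta$ and $\theta'$ are independent and uniform at $\rho=0$. Thus $N_q(\rho_0)=O(1)$ for every $q$.

*Step 3: all correlations below one.* Apply the Hoeffding decomposition to the tensor-valued function $O\mapsto\int\theta^{\otimes q}dG_O$. It shows that $M_q$ is a polynomial in $\rho$ with nonnegative coefficients whose sum is at most one. So $M_q$ is nondecreasing, and Hölder's inequality gives

$$
M_q(\rho^{1-2\nu})\le M_q(\rho)^{1-2\nu},\qquad0<\nu<1/2 .
$$

Since $m\ge3$, we can fix $\nu>0$ such that $p^{1-m/2+2\nu m}\to0$ and $\delta p^{2\nu}\to0$.

Suppose that $N_q(\rho_1)=O(1)$ for all even $q$, and let $\rho_2=\rho_1^{1-2\nu}$. Then $N_q(\rho')=O(p^{\nu q})$ for all even $q$, uniformly in $\rho'\le\rho_2$. Split according to whether $\sqrt p\,|\theta\cdot\theta'|\le p^{2\nu}$, and use a sufficiently high moment on the complement. For fixed $j$ and even $q$, this gives

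$$
N_{q+j}(\rho')\le p^{2\nu j}N_q(\rho_2)+o(1).
$$

Integrating (A.5) over $[0,\rho_2]$ now yields

$$
N_q(\rho_2)\le O(1)+C\big(p^{1-m/2+2\nu m}+\delta p^{2\nu}+\delta\big)N_q(\rho_2).
$$

Therefore $N_q(\rho_2)=O(1)$. Starting from $\rho_0$, finitely many such steps pass any fixed $\rho<1$. Monotonicity and the Cauchy–Schwarz inequality give the first assertion.

For the second, integrate (A.5) once more. Use that $A_q$ is nonincreasing in $q$ and that $p^{-m/2}\le n^{-1/2}$. ∎

### A.3. Averaging over resamples

Fix $s\in(1-\varepsilon,1)$ with $s>0$. Let $\tilde O$ be $s$-correlated with $O$, and let $\tilde{\mathbb E}$ denote expectation over this resampling only. Define

$$
\mu=\tilde{\mathbb E}G_{\tilde O},\qquad
\Gamma=\tilde{\mathbb E}\iint\{\xi_\chi(1)-\xi_\chi(\theta\cdot\tilde\theta)\}\,G_{\tilde O}(d\theta)G_{\tilde O}(d\tilde\theta).
$$

The scalar $\Gamma$ is bounded. For a univariate $\phi$, write $(\phi*\mu)(x)=\int\phi(\theta\cdot x)\mu(d\theta)$.

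Two conditionally independent resamples are $s^2$-correlated. Since $\mathbb E\mathsf h_j(\theta\cdot Z)\mathsf h_j(\theta'\cdot Z)=(\theta\cdot\theta')^j$,

$$
\mathbb E\|\mathsf h_j*(\mu-\mu_0)\|_2^2=M_j(s^2)-M_j(0).
$$

Lemma A.3 and (A.1) therefore give

$$
\mathbb E\|\zeta*(\mu-\mu_0)\|_2^2\le t^2n^{-c},\qquad
\mathbb E\,\mathcal N\{(\psi-\zeta)*(\mu-\mu_0)\}^2\le n^{-c}.\tag{A.6}
$$

The first bound uses $n\ll p^{k+1}$, and the second uses $p^k\ll n$. The first also holds with $\chi$ in place of $\zeta$.

**Lemma A.4.** *For every $i$,*

$$
\mathbb E\big\{\zeta*(\mu-\mu_0)(X_i)-st\Gamma U_i\big\}^2\le t^2n^{-c}.
$$

*Moreover, $\gamma\Gamma\ge\mathrm{GS}(\xi)-\varepsilon-o_P(1)$.*

*Proof.* Let $\mu_i$ be the $\tilde{\mathbb E}$-average of the $i$th cavity measure of $\tilde O$. It is independent of $(X_i,O_i)$, has mean $\mu_0$, and satisfies $\mu/2\le\mu_i\le2\mu$. Let $\Gamma_i(x,z)$ be the $\tilde{\mathbb E}$-average of the covariance of $\chi(\theta\cdot x)$ and $\chi(\theta\cdot z)$ under that cavity measure.

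If position $i$ is resampled, the linear term of (A.4) averages to zero. Hence, uniformly in $x$,

$$
\chi*\mu(x)=\chi*\mu_i(x)+stU_i\Gamma_i(x,Z_i)+\tilde O(t^2).\tag{A.7}
$$

Averaging over $O_i$ removes the middle term. Jensen's inequality and (A.6) then give

$$
\mathbb E\|\chi*(\mu_i-\mu_0)\|_2^2\le t^2n^{-c}.\tag{A.8}
$$

We compare $\Gamma_i$ with $\Gamma$ in three steps. First,

$$
|\Gamma_i(X_i,Z_i)-\Gamma_i(Z_i,Z_i)|\lesssim\int|\theta\cdot(X_i-Z_i)|\,d\mu_i .
$$

By (A.3), this has mean square $\tilde O(1/p)$.

Second, the squared gradient of $z\mapsto\Gamma_i(z,z)$ is at most $\tilde O(1)\iint|\theta\cdot\theta'|\,d\mu_i\,d\mu_i$. By the Gaussian Poincaré inequality and Lemma A.3, its variance in $z$ has expectation $\tilde O(p^{-1/2})$.

Third, its Gaussian mean is the expression defining $\Gamma$ with cavity measures in place of full measures. This equals $\Gamma+\tilde O(t)$.

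Consequently, whether $Z$ is $Z_i$ or a fresh Gaussian vector,

$$
\mathbb E\{\Gamma_i(X_i,Z_i)-\Gamma\}^2+\mathbb E\{\Gamma_i(Z,Z)-\Gamma\}^2\le n^{-c}.\tag{A.9}
$$

Put $x=X_i$ in (A.7). The vector $X_i$ is standard Gaussian and independent of $\mu_i$, so (A.8) and (A.9) prove the first assertion with $\chi$ in place of $\zeta$. Since $\mu\le2\mu_i$, replacing $\chi$ by $\zeta$ costs $O(n^{-10})$ in root mean square.

To bound $\Gamma$ from below, we compute the mean energy. By (A.4), a value $(u,z)$ in position $i$ contributes

$$
t\big\{u\,\chi*\mu_i(z)+tu^2\Gamma_i(z,z)+\tilde O(t^2)\big\}
$$

to $\tilde{\mathbb E}\int\mathcal H_{\tilde O}\,dG_{\tilde O}$. This value is $O_i$ with probability $s$ and is otherwise fresh. By (A.8) and (A.9), replacing $\mu_i$ by $\mu_0$ and $\Gamma_i$ by $\Gamma$ changes the sum over $i$ by $o_P(nt^2)$. Also $\sum_iU_i\,\chi*\mu_0(Z_i)=O_P(\sqrt n)$, as a centered i.i.d. sum. Thus

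$$
\gamma^2p\{\Gamma+o_P(1)\}=\tilde{\mathbb E}\int\mathcal H_{\tilde O}\,dG_{\tilde O}\ \ge\ \tilde{\mathbb E}\log\mathcal Z_{\tilde O}=\mathbb E\log\mathcal Z_O+o_P(p).\tag{A.10}
$$

The inequality is the nonnegativity of relative entropy. The last equality follows from the Efron–Stein inequality, which bounds the variance by $\tilde O(nt^2)$.

We evaluate $\mathbb E\log\mathcal Z_O$ by Lindeberg's method. Let $\mathcal Y$ be a centered field that is either bounded by $\tilde O(1)$, or Gaussian with bounded variance. Uniformly over probability measures $\mathsf m$, Taylor's theorem gives

$$
\mathbb E\log\int e^{t\mathcal Y}d\mathsf m=\frac{t^2}2\iint\mathbb E\{\mathcal Y(\theta)^2-\mathcal Y(\theta)\mathcal Y(\tilde\theta)\}\,d\mathsf m\,d\mathsf m+\tilde O(t^3).\tag{A.11}
$$

Indeed, by Jensen's inequality, the third derivative at $x\in[0,t]$ is at most $8e^{-x\int\mathcal Yd\mathsf m}\int|\mathcal Y|^3e^{x\mathcal Y}d\mathsf m$ in modulus. This has expectation $\tilde O(1)$.

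Replace the fields $U_i\chi(\theta\cdot Z_i)$, one at a time, by independent copies of $\mathbb H_\xi$. By (A.2) and (A.11), the total error is $\tilde O(nt^3)+O(t^2n^{-9})=o(p)$. So $\mathbb E\log\mathcal Z_O=p\mathrm F_\xi(\gamma)+o(p)$, and (A.10) completes the proof. ∎

### A.4. Construction of the network

Apply Section A.3 to $(U_i,Z_i)$ and to $(-U_i,Z_i)$, obtaining $\mu^\pm$ and $\Gamma^\pm$. Put

$$
F=\tfrac12\psi*(\mu^+-\mu^-),\qquad Q=\tfrac12(\psi-\zeta)*(\mu^+-\mu^-),\qquad\tau=\frac{st(\Gamma^++\Gamma^-)}{2\sqrt v}.
$$

Then $\|F\|_{\mathcal B}\le\max(\omega,1)$ and $\tau=O(t)$. The polynomial $Q$ has Gaussian mean zero, and $\mathcal N(Q)=O_P(n^{-c})$ by (A.6). The terms involving $\mu_0$ cancel, so Lemma A.4 gives

$$
\sum_i\{F(X_i)-Q(X_i)-\tau u_i\}^2=O_P(pn^{-c}),\qquad
\tau\ge\{s(\mathrm{GS}(\xi)-\varepsilon)-o_P(1)\}\sqrt{\frac p{nv}}.\tag{A.12}
$$

We also claim that

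$$
\max_i|F(X_i)|=O_P(n^{-c}).\tag{A.13}
$$

For either sign, $\psi*\mu=\psi*\mu_i+\tilde O(t)$ uniformly. The function $\psi*\mu_i$ has Gaussian mean $c_0$. Its Lipschitz constant is at most $\omega\{\iint(\theta\cdot\theta')^2d\mu_id\mu_i\}^{1/4}$.

By Lemma A.3 and Markov's inequality, $\iint(\theta\cdot\theta')^2d\mu\,d\mu\le p^{-1/2}$ whp. All $n$ Lipschitz constants are then at most $2\omega p^{-1/8}$. Conditional on a $\mu_i$ with this property, Gaussian concentration gives

$$
P\{|\psi*\mu_i(X_i)-c_0|>p^{-1/16}\}\le2e^{-cp^{1/8}}.
$$

A union bound proves (A.13).

Finally, let $\Upsilon_K=\sum_{j<K}(1-\pi)^j$. Assumption 3 gives

$$
\sup|\Upsilon_K-1/\pi|\le(1-\eta)^K/\eta,\qquad\|\Upsilon_K\|_{\mathcal B}\le K(2+2B_0)^K.\tag{A.14}
$$

For $K=\lfloor c\ell\rfloor$ with $c$ small, the first bound is polynomially small and the second is at most $n^{1/8}$. Set

$$
f_0=\tau(\Upsilon_K-1)-F+f_Q,
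$$

with $f_Q$ from Lemma A.2. Since $\tau=O(n^{-1/4})$, we have $\|f_0\|_{\mathcal B}\le\max(\omega,1)+o_P(1)$.

Note that $(1-D_{di})/\pi(X_i)=1/\pi(X_i)-1-u_i$. By (A.12)–(A.14) and Lemma A.2, the errors $y_i=\tau(1-D_{di})/\pi(X_i)-f_0(X_i)$ therefore satisfy

$$
|y|_\infty+|y|/\sqrt p=O_P(n^{-c}).
$$

Lemma A.1 removes them at an additional cost $o_P(1)$ in Barron norm. Since $\varepsilon$ was arbitrary, rescaling and the lower bound on $\tau$ in (A.12) prove Lemma 2. ∎

## Appendix B. Proof of Lemma 3

We correct the true inverse propensity weights so that they balance a space somewhat larger than $\mathcal P_k$. Fix a large $R$, then a small $\delta$, then a small $\varepsilon_0$. Constants written $C$ do not depend on these choices.

*Step 1: the balanced space.* By sampling neurons from a representation of $\pi$ (Barron, 1993), we can approximate $\pi$ within $\varepsilon_0$ in $L^2$ by a fixed number $r$ of neurons. Clip the approximation to $[\eta,1-\eta]$.

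After a rotation, write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{p-r}$, where the approximation depends only on $x'$. We obtain a positive bounded function $\tilde v(x')$ with

$$
\|\tilde v-(1/\pi-1)\|_2\le C\varepsilon_0 .
$$

Choose $K_0\ge k$ such that $\sum_{j>K_0}e^{-\omega^2}\omega^{2j}/j!\le\varepsilon_0^2$ for all $\omega\le R$. Let $V$ consist of the polynomials of degree at most $K_0$ in $x'$ and at most $k$ in $x''$. Then $V\supseteq\mathcal P_k$ and $\dim V=O(p^k)$. Let $\Pi$ be the Gaussian $L^2$ projection onto $V$, let $\Phi$ be its Hermite basis, and put $\Phi_i=\Phi(X_i)$.

For i.i.d. isotropic vectors $y_i$, the inequality of Rudelson (1999) gives

$$
\mathbb E\Big\|\frac1n\sum_iy_iy_i^\top-I\Big\|_{\rm op}\le C\Big(\frac{\ell\,\mathbb E\max_i|y_i|^2}n\Big)^{1/2}
$$

whenever the right side is at most one. Here $\mathbb E\max_i|\Phi_i|^2\lesssim p^k$. Split the sample into halves $I_1$ and $I_2$. On either half, the averages of $\Phi\Phi^\top$ and of $(D_d/\pi)\Phi\Phi^\top$ converge to the identity in expected operator norm.

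*Step 2: the weights.* For $i\in I_1$, set

$$
w_i=\frac1{\pi(X_i)}\Big\{1-\Phi_i^\top\Big(\sum_{j\in I_1}\frac{D_{dj}\Phi_j\Phi_j^\top}{\pi(X_j)}\Big)^{-1}\sum_{j\in I_2}u_j\Phi_j\Big\},
$$

and define $w_i$ symmetrically on $I_2$.

Condition on all covariates and on the treatments in one half. The $u_j$ in the other half are then independent, centered and bounded. We use this conditioning for each half separately below. Whp, it makes $w_i\pi(X_i)-1$ sub-Gaussian with variance proxy $C|\Phi_i|^2/n\le n^{-c}$ for every $i$. Hence $\max_i|w_i\pi(X_i)-1|=o_P(1)$.

Let $\hat\Pi^{(i)}$ be the least squares projection onto $V$, with weights $D_d/\pi$, computed from the half that does not contain $i$. Substitution gives

$$
S(f):=\frac1{\sqrt n}\sum_i(D_{di}w_i-1)f(X_i)=\frac1{\sqrt n}\sum_iu_i(f-\hat\Pi^{(i)}f)(X_i).
$$

This vanishes on $V$, so $w$ is feasible whp. The set of neurons is closed under change of sign, so $\sqrt n\,\mathcal I(w)=\sup_{a,\varphi}S(f_{a,\varphi})$.

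*Step 3: reduction to a finite set.* Whp, the Gram matrices of Step 1 are within $1/2$ of the identity, and the covariate matrix has operator norm at most $2\sqrt n$. Each $\hat\Pi^{(i)}$ then has norm at most $C$ for the empirical $L^2$ norm. Each half of $S(\cos(a\cdot x+\varphi))$ is thus conditionally sub-Gaussian for the metric

$$
C\min\{1,\ |a-\bar a|+|\varphi-\bar\varphi|\}.
$$

Write $a=(a',\omega\theta)$ with $|\theta|=1$. Take a $\delta$-net of the triples $(a',\omega,\varphi)$ with $|a|\le R$, and a $\delta/R$-net of the directions $\theta$. Let $\mathcal T$ be the resulting set of neurons. The number of triples is fixed, and $\log|\mathcal T|\le Cp\log(R/\delta)$ for large $n$.

Apply Dudley's inequality to the increments within $|a|\le R$, and to each dyadic shell of $|a|>R$. This gives

$$
\sup_{a,\varphi}S(f_{a,\varphi})\le\max\{0,\max_{\mathcal T}S(f)\}+\sqrt p\,T_n,\tag{B.1}
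$$

where $T_n\ge0$. On an event of probability tending to one, $T_n$ has expectation at most

$$
C\big\{\sqrt{\log R}/R+\delta\sqrt{\log(R/\delta)}\big\}.
$$

*Step 4: population projections and clipping.* Symmetrization with Gaussian multipliers and Gaussian concentration show that, on either half $I$,

$$
\mathbb E\max_{f\in\mathcal T}\Big|\frac1{|I|}\sum_{i\in I}\frac{D_{di}}{\pi(X_i)}\Phi_if(X_i)-\mathbb E[\Phi f]\Big|\le C\sqrt{\frac{\dim V+\log|\mathcal T|}n}\to0 .
$$

So $\max_{\mathcal T}\|\hat\Pi^{(i)}f-\Pi f\|_2=o_P(1)$. By the sub-Gaussian maximal inequality, replacing $\hat\Pi^{(i)}$ by $\Pi$ changes $\max_{\mathcal T}S$ by $o_P(\sqrt p)$.

Let $e_f=f-\Pi f$. For a constant $C'$ that depends on our fixed choices,

$$
|e_f(x)|\le C'(1+|x'|)^{K_0}(1+|\theta\cdot x''|)^k,\qquad f\in\mathcal T .
$$

Choose $q\in(2k,2/\kappa)$. Chevet's inequality gives

$$
\mathbb E\sup_\theta\Big(\sum_i|\theta\cdot X_i''|^q\Big)^{1/q}\le C(\sqrt p+n^{1/q})\le Cn^{1/q}.
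$$

Hölder's inequality then yields $\max_{\mathcal T}\mathbb P_n|e_f|^{2+c}=O_P(1)$. Let $\bar e_f$ be $e_f$ clipped to $[-\ell,\ell]$. It follows that $\max_{\mathcal T}\mathbb P_n(e_f-\bar e_f)^2=o_P(1)$, and hence

$$
\max_{\mathcal T}S(f)=\max_{\mathcal T}\frac1{\sqrt n}\sum_iu_i\bar e_f(X_i)+o_P(\sqrt p).\tag{B.2}
$$

*Step 5: Gaussian replacement.* The maximum on the right of (B.2) has variance $O(\ell^2)$, by the Efron–Stein inequality. Put $t=\ell\sqrt{p/n}$. The maximum differs by at most $\log|\mathcal T|/(t\sqrt n)=o(\sqrt p)$ from

$$
\frac1{t\sqrt n}\log\Big[\frac1{|\mathcal T|}\sum_{f\in\mathcal T}\exp\Big\{t\sum_iu_i\bar e_f(X_i)\Big\}\Big].
$$

Expansion (A.11) holds for this $t$ as well. Replacing the summands one at a time by Gaussian fields with the same covariance changes the expectation of the last display by $\tilde O(\sqrt n\,t^2)=o(\sqrt p)$. Therefore

$$
\max_{\mathcal T}S(f)=\mathbb E\max_{\mathcal T}\mathbb G(f)+o_P(\sqrt p),\tag{B.3}
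$$

where $\mathbb G$ is centered Gaussian with covariance $\mathbb E[(1/\pi-1)\bar e_f\bar e_{f'}]$.

*Step 6: identification of the constant.* For $f=f_{a,\varphi}\in\mathcal T$, put

$$
e_f^\sharp(x)=\frac1{\max(|a|,1)}\sum_{j>k}c_j(\omega,\varphi+a'\cdot x')\,\mathsf h_j(\theta\cdot x'').
$$

The difference $e_f-e_f^\sharp$ consists of Hermite terms of $f$ of degree greater than $K_0$. Thus $\|\bar e_f-e_f^\sharp\|_2\le\varepsilon_0+o(1)$ uniformly. Also $|e_f^\sharp|\le1+\sum_{j\le k}|\mathsf h_j(\theta\cdot x'')|$, so its fourth moment is at most $C$.

The covariance of $\mathbb G$ is therefore within $C\varepsilon_0$, entrywise, of the covariance $\mathbb E[\tilde v\,e_f^\sharp e_{f'}^\sharp]$ of another centered Gaussian field $\mathbb G^\sharp$. For centered Gaussian vectors of length $N$ whose covariances differ entrywise by at most $\Delta$, the expected maxima differ by at most $C\sqrt{\Delta\log N}$ (Chatterjee, 2005). Passing to $\mathbb G^\sharp$ thus costs at most $C\sqrt{\varepsilon_0p\log(R/\delta)}$.

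Fix $(a',\omega,\varphi)$. As a field in $\theta$, $\mathbb G^\sharp$ has covariance

$$
\frac{\mathbb E\tilde v}{\max(|a|,1)^2}\,\xi_{\omega,\varphi^*}(\theta\cdot\theta'),\qquad\text{where}\quad
\cos^2\varphi^*=\frac{\mathbb E[\tilde v\cos^2(\varphi+a'\cdot X')]}{\mathbb E\tilde v}.
$$

The convergence of the expected maximum in Proposition 1 is uniform in $\varphi^*$. Indeed, the field with covariance $\xi_{\omega,\varphi^*}$ can be written as $\cos\varphi^*\,\mathbb H_{\rm even}+\sin\varphi^*\,\mathbb H_{\rm odd}$. Both parts have expected supremum norm $O(\sqrt p)$, which gives equicontinuity.

Since $|a|\ge\omega$, the expected maximum over $\theta$ is at most $\{\Lambda_k+o(1)\}\sqrt{p\,\mathbb E\tilde v}$. By Gaussian concentration, maximizing over the fixed number of triples adds $O(1)$. With (B.1) and (B.3), we conclude that

$$
\sqrt{n/p}\;\mathcal I(w)\le\Lambda_k\sqrt v+C\sqrt{\varepsilon_0\log(R/\delta)}+T_n+o_P(1).
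$$

Choose $R$, $\delta$ and $\varepsilon_0$ in that order, and apply Markov's inequality to $T_n$. ∎

## Appendix C. Proofs of the theorems

**Proof of Theorem 4.** The function of Lemma 2 satisfies $D_{di}f^\circ(X_i)=0$ for every $i$. Hence whp, simultaneously for all $w\in\mathbb R^n$,

$$
\mathcal I(w)\ge\mathbb P_nf^\circ=\{\Lambda_k-\varepsilon+o_P(1)\}\sqrt{vp/n}.\tag{C.1}
$$

By Lemma 3, feasible weights exist whp, and the minimum in (3) is at most $1+v+\Lambda_k^2v+o_P(1)$. In particular, $\mathcal I(\hat w)=o_P(1)$.

For fixed $K$, (A.14) now gives $\mathbb P_n[D_d\hat w\Upsilon_K]=\mathbb P_n\Upsilon_K+o_P(1)$. Feasibility gives $\hat w\ge0$ and $\mathbb P_n[D_d\hat w]=1$. Letting $K\to\infty$, we obtain $\mathbb P_n[D_d\hat w/\pi]=1+v+o_P(1)$. Therefore

$$
\mathbb P_n[D_d\hat w^2]=1+v+\mathbb P_n[D_d(\hat w-1/\pi)^2]+o_P(1),
$$

and so

$$
\mathbb P_n[D_d(\hat w-1/\pi)^2]+\frac np\,\mathcal I(\hat w)^2\le\Lambda_k^2v+o_P(1).
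$$

Together with (C.1), for arbitrary $\varepsilon$, this proves both assertions. ∎

**Proof of Theorem 5.** With feasible weights, $\hat\Theta_n$ has conditional bias at most $B_n\sum_d|\lambda_d|\mathcal I_d(\hat w_d)$. Its conditional variance is $n^{-1}\sum_d\lambda_d^2\sigma_d^2\mathbb P_n[D_d\hat w_d^2]$. Theorem 4 gives the upper bound.

For the lower bound, fix $\varepsilon$, $K$ and $A$, and use the prior

$$
g_d=\iota\,\mathrm{sign}(\lambda_d)(1-\varepsilon)B_nf_d^\circ+n^{-1/2}\vartheta_d\Upsilon_{d,K}.
$$

Here $\Upsilon_{d,K}$ is the function in (A.14) for arm $d$, and $\iota$ is a fair random sign. The $\vartheta_d$ are independent of each other and of $\iota$. They have the squared-cosine density on $[-A,A]$, whose Fisher information is at most $10/A^2$. Since $\sqrt nB_n\to\infty$, the prior is supported on $\mathcal F_p(B_n)$ for large $n$.

The distribution of the outcomes does not depend on $\iota$, and the $\vartheta_d$ remain independent under the posterior. By the van Trees inequality, the Bayes risk is at least

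$$
(1-\varepsilon)^2\Big(B_n\sum_d|\lambda_d|\,\mathbb P_nf_d^\circ\Big)^2+\frac1n\sum_d\frac{\lambda_d^2(\mathbb P_n\Upsilon_{d,K})^2}{\sigma_d^{-2}\mathbb P_n[D_d\Upsilon_{d,K}^2]+10/A^2}.
$$

Divide by $s_n^2+b_n^2$, and use (C.1), (A.14) and the law of large numbers. Let $n\to\infty$, and then let $K,A\to\infty$ and $\varepsilon\to0$. The ratio is at least $1-o_P(1)$. ∎

**Proof of Theorem 6.** Let $\hat\Psi(\beta)=\mathbb P_n[D_d\hat wL'(Y-\beta)]$. It is nonincreasing, and $-n\hat\Psi(\beta)$ is a subgradient of the objective in (4). For deterministic $\beta=\beta^*+\delta_n$ with $\delta_n\to0$, write $\mathcal E=\mathcal E_d(\cdot\,;\beta)$. Then

$$
\hat\Psi(\beta)=\mathbb P_n[(D_d\hat w-1)\mathcal E]+\mathbb P_n[D_d\hat w\{L'(Y-\beta)-\mathcal E\}]+\mathbb P_n\mathcal E .
$$

When $\hat w$ is feasible, the first term is at most $B_n\mathcal I(\hat w)$ in modulus.

In the second term, replacing $\hat w$ by $1/\pi$ produces an error that is conditionally centered, by Assumption 1. Its conditional variance is $o_P(1/n)$, by Theorem 4 and Assumption 4(ii).

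After this replacement, the last two terms form an i.i.d. average with mean $-H\delta_n+o(\delta_n)$. By Assumption 4(iii), its centered version differs from $\mathbb P_nS_d$ by a term of variance $o(1/n)$. Hence

$$
|\hat\Psi(\beta^*+\delta_n)-\mathbb P_nS_d+H\delta_n|\le B_n\mathcal I(\hat w)+o(\delta_n)+o_P(n^{-1/2}).
$$

Put $r_n=n^{-1/2}+B_n\sqrt{p/n}$. Apply the last bound with $\delta_n=xr_n$, for $x$ in a finite grid. Every minimizer lies to the right of the points where $\hat\Psi>0$ and to the left of those where $\hat\Psi<0$. Since $\mathbb P_nS_d=O_P(n^{-1/2})$, widening and refining the grid gives

$$
|H(\hat\beta-\beta^*)-\mathbb P_nS_d|\le B_n\mathcal I(\hat w)+o_P(r_n).
$$

Theorem 4 completes the proof. ∎
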